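# Optimal Coresets for Clustering with Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets for Euclidean $(k,z)$-clustering when every center must receive a prescribed share of the data. Such constraints arise in capacitated, balanced and fair clustering. Without them, dimension-free coresets of size nearly linear in $k$ exist. With them, the best previous bound known to us is quadratic in $k$, and it was open whether the constraints increase the required size. We determine the optimal size up to logarithmic factors, for all $k\ge2$, all small $\varepsilon$ and every fixed $z\ge1$. It is $\tilde\Theta(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-3}\})$ for $k$-median and $\tilde\Theta(\min\{k^{2}\varepsilon^{-2},k\varepsilon^{-4}\})$ for $k$-means. Thus, a nearly linear dependence on $k$ is achievable, yet at high accuracy, capacities require polynomially larger coresets. Both bounds build on an idea from reinforcement learning with lookahead: we control the expected best choice under a distribution, uniformly over additive shifts of the options, without approximating the distribution itself.

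## 1 Introduction

In $(k,z)$-clustering, points are assigned to $k$ centers, and each point pays its distance to its center raised to the power $z$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. A *coreset* is a small weighted subset of the data that preserves the cost of every solution within a factor of $1\pm\varepsilon$. It can replace the data in any later computation, which makes it a basic tool for streaming and distributed clustering.

In the standard ('vanilla') problem, every point goes to its nearest center. Many applications do not allow this: facilities have limited capacity, workloads must be balanced, and clusters may have to represent demographic groups proportionally. The assignment then solves a transportation problem, so the cost paid by one point depends on all the others.

This dependence has left a gap between the two settings. Vanilla coresets of size $\tilde O(k\varepsilon^{-z-2})$ exist in every dimension [Cohen-Addad et al., 2022a]. For capacitated $k$-median, Braverman et al. [2022] obtained the first dimension-free bound, $\tilde O(k^3\varepsilon^{-6})$, and Huang et al. [2025] improved it to $\tilde O(k^2\varepsilon^{-4})$. Two questions remain. Can the dependence on $k$ be made nearly linear? Are capacitated coresets inherently larger than vanilla ones?

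We show that the answer to both is yes, by determining the optimal size. Omitting logarithmic factors, the bounds are as follows.

| | Vanilla, upper bound | Capacitated, previous upper bound | Capacitated, this work (tight) |
|---|---|---|---|
| $k$-median | $\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\}$ | $k^2\varepsilon^{-4}$ | $\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-3}\}$ |
| $k$-means | $\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\}$ | $k^2\varepsilon^{-6}$ | $\min\{k^{2}\varepsilon^{-2},k\varepsilon^{-4}\}$ |

Our starting point is the work of Merlis [2024] on agents that see the rewards $R(a)$ of all actions before acting. The empirical reward distribution converges slowly in Wasserstein distance. Merlis observes that planning only needs $\mathbb E[\max_a\{R(a)+u(a)\}]$, and that this quantity concentrates quickly, uniformly over the continuation values $u$. Capacitated clustering has the same structure. A point sees its distances to all centers and picks one, and the dual prices of the capacities play the role of $u$. We develop a multiplicative, dimension-free version of this concentration and show that it governs the coreset size from both sides.

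**Outline.** Section 2 defines the problem, and Section 3 compares it with the vanilla one. Section 4 presents the upper bound, and Section 5 the matching lower bound. Section 6 discusses remaining questions. Full proofs are in the appendix.

**Related Work.** Coresets with capacity or fairness constraints were constructed by Schmidt et al. [2019], Huang et al. [2019], Cohen-Addad and Li [2019] and Bandyapadhyay et al. [2021], with sizes that depend on the dimension or on the number of points. The works closest to ours are Braverman et al. [2022] and Huang et al. [2025], whose notion of a coreset we use. Both split the data into rings around an approximate solution and sample within the rings. The latter also treats outliers and fault tolerance, which we do not consider.

The vanilla bounds in the table are due to Cohen-Addad et al. [2022a,b] and Huang et al. [2024]. The last of these proves the upper bound $\tilde O(k^{(2z+2)/(z+2)}\varepsilon^{-2})$ for all $z$, and the lower bound $\Omega(k\varepsilon^{-z-2})$ when $\varepsilon=\Omega(k^{-1/(z+2)})$. From this line of work, we borrow chaining and the idea of describing a center relative to its nearest data point. Repeated halving comes from discrepancy theory [Matoušek, 1999].

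The description of optimal assignments through prices is classical [Aurenhammer et al., 1998]. Its geometry was used by Esfandiari et al. [2019] for streaming balanced clustering with slightly violated capacities. Forrow et al. [2019] used it for an additive, dimension-dependent bound on empirical transport costs to all $k$-point measures.

## 2 Setting and Notations

A dataset is a finitely supported probability measure $\mu$ on $\mathbb R^d$, where $d$ is arbitrary. We write $\mu(g)=\sum_x\mu(x)g(x)$. A real exponent $z\ge1$ is fixed throughout.

**Capacities.** A query consists of centers $C=(c_1,\dots,c_k)$ in $\mathbb R^d$ and a probability vector $h$ on $[k]$. Its cost is
$$\mathrm{cost}(\mu;C,h)=\min\Big\{\sum_{x,a}\pi(x,a)\|x-c_a\|^z:\ \pi\ge0,\ \sum_a\pi(x,a)=\mu(x),\ \sum_x\pi(x,a)=h_a\Big\}.$$
Equivalently, it is $W_z^z(\mu,\sum_ah_a\delta_{c_a})$, where $W_z$ is the Wasserstein metric. An *$\varepsilon$-coreset* is a probability measure $\mu'$, supported inside the support of $\mu$, such that
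$$|\mathrm{cost}(\mu';C,h)-\mathrm{cost}(\mu;C,h)|\le\varepsilon\,\mathrm{cost}(\mu;C,h)\qquad\text{for all }C,h.$$
Its size is the size of its support.

**Prices.** For $\theta=(C,u)$ with $u\in\mathbb R^k$, let
$$f_\theta(x)=\min_{a\in[k]}\{\|x-c_a\|^z+u_a\}.$$
A center that attains this minimum is a *winner* at $x$. We denote by $D_\theta(x)$ the distance from $x$ to its nearest winner.

**Other Notations.** The optimal vanilla cost is $\mathrm{OPT}(\mu)=\min_{C,h}\mathrm{cost}(\mu;C,h)$. Note that $\mu(D_\theta^z)\ge\mathrm{OPT}(\mu)$ for every $\theta$. The symbols $\lesssim$, $\gtrsim$ and $O$ hide constants that depend only on $z$, and a tilde also hides factors of $\mathrm{polylog}(k/\varepsilon)$. For $\Lambda\ge1$, define
$$M(\Lambda)=\max_{1\le L\le\Lambda}L^{z-2}\min\{L^2,k\},\qquad N(\Lambda)=k\Lambda^2M(\Lambda).$$
The optimal coreset size will turn out to be, up to logarithms,
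$$N(1/\varepsilon)=\begin{cases}k\varepsilon^{-2}\min\{k,\varepsilon^{-2}\}^{z/2},&1\le z\le2,\\ k\varepsilon^{-z}\min\{k,\varepsilon^{-2}\},&z\ge2.\end{cases}$$
The function $N$ is continuous and increasing, with $N(1)=k$ and $N(t\Lambda)\le t^{z+2}N(\Lambda)$ for $t\ge1$.

## 3 Comparing Capacitated and Vanilla Coresets

A coreset preserves the minimum of $\mathrm{cost}(\mu;C,h)$ over any set of vectors $h$. It therefore handles arbitrary upper and lower bounds on cluster sizes, and it is also a vanilla coreset. If the data consists of $\Gamma$ disjoint classes, then one coreset per class handles every constraint on how much of each class goes to each center. This is the standard reduction for fair clustering [Huang et al., 2019], and it multiplies the size by $\Gamma$.

We illustrate the difficulties with one dataset. Let $\mu$ be uniform on $n$ orthonormal vectors $e_1,\dots,e_n$.

**Approximating the measure is too expensive.** By the triangle inequality, it would suffice to find $\mu'$ with $W_z(\mu,\mu')\lesssim\varepsilon\,\mathrm{OPT}(\mu)^{1/z}$. Here $\mathrm{OPT}(\mu)\le1$, while any $\mu'$ supported on half of the points has $W_z^z(\mu,\mu')\ge1/2$. This approach cannot even halve the data.

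**Capacities expose individual points.** Suppose that $\mu'$ omits $e_1$. Let $L=n^{1/z}$, and take the centers $0$ and $Le_1$ with capacities $1-1/n$ and $1/n$. Then
$$\mathrm{cost}(\mu;C,h)=1-\tfrac1n+\tfrac{(L-1)^z}{n}\le2,\qquad\mathrm{cost}(\mu';C,h)=1-\tfrac1n+\tfrac{(L^2+1)^{z/2}}{n}.$$
The difference is at least $1/L$, so no point can be omitted when $n<(2\varepsilon)^{-z}$. For $z>2$, this already exceeds the vanilla bound $\tilde O(\varepsilon^{-2})$ for two centers.

In this example, a capacity forces a small part of a cluster to use a distant center, although a close one is available. The ratio $L$ between that distance and the cluster radius is the variable in the definition of $M$.

## 4 Constructing Coresets through Prices

The cost of a query is not a sum of independent contributions of the points. Prices restore this structure, through the following standard form of duality.

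**Proposition 1.** *For every dataset $\mu$ and query $(C,h)$,*
$$\mathrm{cost}(\mu;C,h)=\max_{u\in\mathbb R^k}\{\mu(f_{C,u})-\langle h,u\rangle\}.$$
*If $u$ is a maximizer, then $\mu(D_{C,u}^z)\le\mathrm{cost}(\mu;C,h)$. Conversely, for every $(C,u)$ there is an $h$ for which $u$ is a maximizer and $\mu(D_{C,u}^z)=\mathrm{cost}(\mu;C,h)$.*

The proof is in Appendix B.1. The data enters only through $\mu(f_\theta)$, which, up to sign, is the one-step lookahead value of Merlis [2024].

### 4.1 Coresets by Paired Halving

**Algorithm 1: Paired Halving**

1. **Require:** $\mu$, $k$, $\varepsilon$. Set $n_0=N(C_0\varepsilon^{-1}\log^3(2k/\varepsilon))$, for a large constant $C_0=C_0(z)$.
2. **While** the support of $\mu$ has size $n>n_0$:
   - Compute a set $A$ of $k$ centers with $\Delta:=\mu(r^z)\lesssim\mathrm{OPT}(\mu)$, where $r(x)=\mathrm{dist}(x,A)$. Assign each point to a nearest center of $A$.
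   - Among the points with $\mu(x)r(x)^z\le2\Delta/n$, form a maximal family of disjoint pairs $(p_i,q_i)$ of points assigned to the same center.
   - Let $w_i=\min\{\mu(p_i),\mu(q_i)\}$, and draw independent uniform signs $\xi_i$.
   - Replace $\mu$ by $\mu'=\mu+\sum_i\xi_iw_i(\delta_{p_i}-\delta_{q_i})$.
3. **Return** $\mu$.

The algorithm never solves a capacitated problem. The set $A$ can be found in polynomial time by local search [Gupta and Tangwongsan, 2008].

**Theorem 1.** *For every dataset, $k\ge1$ and $\varepsilon\in(0,1/2]$, with probability at least $9/10$, Algorithm 1 stops after $O(\log|\mathrm{supp}\,\mu|)$ rounds and returns an $\varepsilon$-coreset of size*
$$O\big(N(1/\varepsilon)\log^{3z+6}(2k/\varepsilon)\big).$$

The proof is in Appendix B.5. In particular, the size is always $\tilde O(k\varepsilon^{-z-2})$.

### 4.2 Proof Concepts

We show that a round on $n=N(\Lambda)$ points satisfies, with high probability,
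$$|\mu'(f_\theta)-\mu(f_\theta)|\lesssim\frac{\log^{3/2}n}{\Lambda}\,\mu(D_\theta^z)\qquad\text{for all }\theta.\tag{1}$$
In the lookahead setting, the rewards are bounded and a grid over $u$ suffices. Here, the centers also vary, and neither distances nor prices are bounded.

Consider a point at distance about $\rho$ from $A$ whose winner is at distance about $L\rho$. We describe the centers in two ways, each using $\tilde O(k/\eta^2)$ bits. A *global* description approximates all distances to relative accuracy $\eta$, and has error $\eta\rho^zL^z$. A *local* description treats each cluster of $A$ separately, and has error $\eta\sqrt k\rho^zL^{z-1}$.

Which description is better depends on the winner, and the winner is unstable under perturbations. We avoid identifying it by making both descriptions *overestimate* every option. Their minimum then has the smaller of the two errors at every point, which gives the term $\min\{L^2,k\}$ in $M$.

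The prices cannot be placed on one grid, because different pairs have different scales. However, $f_\theta(p_i)-f_\theta(q_i)$ depends only on the two winners, much like the difference of two list values in [Merlis, 2024]. It is therefore enough to count the outcomes of polynomially many comparisons between two options.

Finally, (1) immediately bounds the new cost from below. The reverse direction is harder, since prices that are optimal for $\mu'$ may send a deleted point very far. We handle it by moving from $\mu$ to $\mu'$ in geometrically shrinking steps.

## 5 The Cost of Capacity Constraints

Preserving the values $\mu(f_\theta)$ is also necessary.

**Proposition 2.** *If $\mu'$ is an $\varepsilon$-coreset of $\mu$ with $\varepsilon\le1/2$, then for every $\theta$,*
$$|\mu'(f_\theta)-\mu(f_\theta)|\le2\varepsilon\big(\mu(D_\theta^z)+\mu'(D_\theta^z)\big).$$

The proof is in Appendix C.1. To refute a candidate coreset, we may thus choose prices directly, without computing an optimal assignment.

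### 5.1 A Matching Lower Bound

**Theorem 2.** *There is $\varepsilon_0=\varepsilon_0(z)>0$ such that for all $k\ge2$ and $\varepsilon\le\varepsilon_0$, there is a dataset whose every $\varepsilon$-coreset has size*
$$\gtrsim N(1/\varepsilon)/\log^4(1/\varepsilon).$$
*If $z\ge2$ or $k\ge\varepsilon^{-2}$, the bound holds without the logarithmic factor.*

The proof is in Appendix C.4. At $\varepsilon=k^{-1/2}$, capacitated $k$-median requires $\Omega(k^{5/2})$ points, while $\tilde O(k^{7/3})$ suffice without capacities. For $k$-means, the corresponding bounds are $\Omega(k^3)$ and $\tilde O(k^{5/2})$.

### 5.2 Proof Concepts

We take about $\min\{k,L^2\}$ translates of one cluster, which consists of about $kL^z$ blocks of $t$ points. A query places a center in every cluster and adds about $k/2$ *probes* at distance of order $L$. Prices make each probe attract a halfspace inside one block. Because the translations are orthogonal, a probe can use a different threshold in every cluster. Hence, $k$ centers test about $k\min\{k,L^2\}$ blocks at once.

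All tests of one probe share a direction, so a *typical* direction must detect the error in each block. We ensure this by making each block a Sidon set in a cube of dimension $O(\log t)$. A random parity then detects any error vector, and a correlation with a parity yields a correlation with some threshold function. Deleting half of the points causes relative error about $1/(L\sqrt t)$. We can therefore take $t\approx(\varepsilon L)^{-2}$ and optimize over $L$.

## 6 Conclusions and Future Work

We determined the size of coresets for capacitated Euclidean clustering up to logarithmic factors. Both bounds follow from studying the expected best choice of a point, uniformly over prices.

Our lower bound uses high dimension and unequal capacities, and it applies to weighted subsets of the data. We do not know whether smaller summaries exist when all capacities are equal, or when the summary may contain new points. For fair clustering, the optimal dependence on the number of classes also remains to be determined.

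---

## A Structure of the Appendix

Appendix B proves the upper bound. It analyzes one round of the algorithm for all prices, transfers the guarantee to capacities, and sums over the rounds. Appendix C constructs the hard dataset and its queries, and proves the lower bound. Appendix D states the standard facts used in both parts.

## B Proofs for the Upper Bound

### B.1 Duality

*Proof of Proposition 1.* The dual of the transportation program maximizes $\mu(\phi)-\langle h,u\rangle$ subject to $\phi(x)\le\|x-c_a\|^z+u_a$ for all $x,a$. For fixed $u$, the best choice is $\phi=f_{C,u}$. Strong duality gives the formula.

If $u$ is a maximizer, then by complementary slackness an optimal assignment sends each point only to its winners. Its cost is thus at least $\mu(D_{C,u}^z)$.

Conversely, send each point to a nearest winner and let $h$ be the resulting loads. This assignment costs $\mu(D_{C,u}^z)=\mu(f_{C,u})-\langle h,u\rangle$. By weak duality, both the assignment and $u$ are optimal. ∎

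### B.2 Notations for a Single Round

Fix a round with $n>n_0$ points, and define $\Lambda$ by $N(\Lambda)=n$. For large $C_0$, we have $2\le\Lambda\le n$ and $n\ge4k$. At least $n/2$ points are eligible for pairing, and at most $k$ of them remain unpaired. There are therefore at least $n/8$ pairs.

Let $X$ be the set of paired points, and define
$$\rho_i=r(p_i)+r(q_i),\qquad b_i=w_i\rho_i^z,\qquad B=\sum_ib_i.$$
For $x\in\{p_i,q_i\}$, we write $\rho(x)=\rho_i$. The pairing rule gives
$$0<\|p_i-q_i\|\le\rho_i,\qquad b_i\lesssim\Delta/n,\qquad W_z^z(\mu,\mu')\le B\lesssim\Delta\lesssim\mathrm{OPT}(\mu).\tag{2}$$
For any $\theta$, let
$$g_i(\theta)=f_\theta(p_i)-f_\theta(q_i),\qquad L_i(\theta)=1+\frac{\max\{D_\theta(p_i),D_\theta(q_i)\}}{\rho_i},\qquad\mathcal E(\theta)=\sum_ib_iL_i(\theta)^z.$$
Since the pairs are disjoint,
$$B\le\mathcal E(\theta)\lesssim B+\mu(D_\theta^z)\lesssim\mu(D_\theta^z).\tag{3}$$
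Evaluating the nearest winner of $q_i$ at $p_i$ gives $g_i(\theta)\le(D_\theta(q_i)+\rho_i)^z-D_\theta(q_i)^z$. Together with the symmetric inequality, this yields
$$|g_i(\theta)|\le z\rho_i^zL_i(\theta)^{z-1}.\tag{4}$$

### B.3 Describing Centers and Prices

We first approximate a single center from above, relative to a base point.

**Lemma 1.** *Let $o\in\mathbb R^d$, $\eta\in[\frac1{2\Lambda},1]$ and $s_x=\|x-o\|+\rho(x)$. There is a family $\Psi(o,\eta)$ of functions $X\to\mathbb R\cup\{+\infty\}$, with $\log|\Psi(o,\eta)|\lesssim\eta^{-2}\log n$, that has the following property. For $c\in\mathbb R^d$, write $t=\|c-o\|$ and $G_c(x)=\|x-c\|^z-t^z$. Then some $\psi\in\Psi(o,\eta)$ satisfies $\psi\ge G_c$ on all of $X$, and*
$$\psi(x)\le G_c(x)+10z\eta s_x(t+2s_x)^{z-1}\qquad\text{whenever}\quad t\le2\min\{\Lambda s_x,\|x-c\|\}.$$

*Proof.* Write $c=o+ty$ with $\|y\|=1$. We classify $c$ by two pieces of information:

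- the approximation of $y$ given by Lemma 6, applied to the unit vectors $(x-o)/\|x-o\|$ for $x\in X\setminus\{o\}$;
- the number of elements of the grid $\{j\eta s_x:x\in X,\ j\in\mathbb Z,\ 0\le j\le2\Lambda/\eta+1\}$ that are at most $t$.

There are at most $(2n+1)^{1/\eta^2}n^{O(1)}$ classes. For each class, let $\psi$ be the pointwise supremum of $G_{c'}$ over its members $c'$. For the class of $c$, we clearly have $\psi\ge G_c$.

Let $c'=o+t'y'$ be in this class, and let $x$ satisfy the stated condition. Then $|t-t'|\le\eta s_x$ and $|\langle x-o,y-y'\rangle|\le2\eta s_x$. For $c''=o+ty'$, it follows that
$$\big|\|x-c''\|^2-\|x-c\|^2\big|\le4\eta ts_x\le8\eta s_x\|x-c\|.$$
Hence, $\|x-c''\|$ and $\|x-c\|$ differ by at most $8\eta s_x$. Since $\|c'-c''\|\le\eta s_x$, the distances $\|x-c'\|$ and $\|x-c\|$ differ by at most $9\eta s_x$. These two distances, as well as $t$ and $t'$, are at most $t+2s_x$. The mean value theorem now gives $|G_{c'}(x)-G_c(x)|\le10z\eta s_x(t+2s_x)^{z-1}$. ∎

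**Lemma 2 (Codes).** *For every $\eta\in[\frac1{2\Lambda},1]$, one can assign to each $\theta$ an $\eta$-code, taking at most $\exp(O(k\eta^{-2}\log n))$ values, with the following property. If $\theta$ and $\theta'$ have the same code and $L=\max\{L_i(\theta),L_i(\theta')\}\le\Lambda$, then*
$$|g_i(\theta)-g_i(\theta')|\lesssim\eta\rho_i^zL^{z-1}\min\{L,\sqrt k\}.$$

*Proof.* **Candidates.** For a center $c_a$ and a base point $o$, let $\psi$ be the function from Lemma 1, and let $\omega=\|o-c_a\|^z+u_a$. Then $\psi(x)+\omega\ge\|x-c_a\|^z+u_a$ on $X$. We call $\psi+\omega$ a *candidate*, with *shape* $\psi$ and *offset* $\omega$. For each $a\in[k]$, we form:

- one global candidate, with precision $\eta$, based at a point of $X$ nearest to $c_a$;
- if $\eta\sqrt k\le1$, one local candidate for each $o\in A$, with precision $\eta\sqrt k$, based at $o$.

The number of candidates is $m\le2k\min\{k,\eta^{-2}\}$. The logarithm of the number of possible tuples of shapes is
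$$\lesssim k\eta^{-2}\log n+k^2(\eta\sqrt k)^{-2}\log n\lesssim k\eta^{-2}\log n.$$
Let $\tilde f_\theta$ be the minimum of all candidates, so that $\tilde f_\theta\ge f_\theta$ on $X$.

**Approximation error.** Suppose that $L_i(\theta)\le L\le\Lambda$ and $x\in\{p_i,q_i\}$. Let $c$ be a nearest winner at $x$, and write $D=\|x-c\|$ and $\rho=\rho_i$. Then $D+\rho\le L\rho$.

For the global candidate of $c$, we have $t\le D$ and $\rho\le s_x\le2D+\rho$. The condition in Lemma 1 holds, so
$$\tilde f_\theta(x)-f_\theta(x)\lesssim\eta(D+\rho)^z\le\eta\rho^zL^z.\tag{5}$$
If $\eta\sqrt k\le1$, we also have
$$\tilde f_\theta(x)-f_\theta(x)\lesssim\eta\sqrt k\,\rho^zL^{z-1}.\tag{6}$$
For $D<\rho$, this follows from the first inequality in (5). For $D\ge\rho$, use the local candidate of $c$ based at the center of $A$ to which $x$ is assigned. There, $\rho\le s_x\le2\rho$ and $t\le D+\rho\le\min\{L\rho,2D\}$, so Lemma 1 gives (6).

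By (4) and (5), whenever $L_i(\theta)\le\Lambda$, both $\tilde f_\theta(p_i)$ and $\tilde f_\theta(q_i)$ are finite, and they differ by at most $C_1\Lambda^z\rho_i^z$ for a constant $C_1=C_1(z)$.

**The code.** Record the shapes $\psi_1,\dots,\psi_m$ and the signs of all expressions
$$\big(\psi_\alpha(x)+\omega_\alpha\big)-\big(\psi_\beta(x')+\omega_\beta\big)-j\eta\rho_i^z.$$
Here $i$ ranges over the pairs, $x,x'\in\{p_i,q_i\}$, $\alpha,\beta\in[m]$, and $j$ is an integer with $|j|\le C_1\Lambda^z/\eta+1$. Expressions that contain an infinite value are omitted.

Given the shapes, these are $n^{O(1)}$ affine functions of $\omega\in\mathbb R^m$. By Lemma 7, they have at most $\exp(O(m\log n))$ sign patterns. This proves the bound on the number of codes.

**Comparing two parameters.** Let $\theta,\theta'$ and $L$ be as in the statement. The signs with $x=x'$ and $j=0$ determine the minimizing candidates at $p_i$ and at $q_i$, so these are the same for $\theta$ and $\theta'$. The remaining signs then determine $\tilde f(p_i)-\tilde f(q_i)$ within $\eta\rho_i^z$.

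If $L\le\sqrt k$, the claim now follows from (5). If $L>\sqrt k$ and $\eta\sqrt k\le1$, it follows from (6). If $L>\sqrt k$ and $\eta\sqrt k>1$, it follows directly from (4). ∎

### B.4 The Good Event: Uniform Concentration

**Lemma 3.** *With probability at least $1-1/n$, inequality (1) holds for all $\theta$.*

*Proof.* Let $v(\theta)=(w_ig_i(\theta))_i$, so that $\mu'(f_\theta)-\mu(f_\theta)=\langle\xi,v(\theta)\rangle$.

If $\mathcal E(\theta)>\Lambda^zB$, then (4) and Hölder's inequality give
$$\|v(\theta)\|_1\le zB^{1/z}\mathcal E(\theta)^{1-1/z}\le z\mathcal E(\theta)/\Lambda.$$
In this case, (1) holds deterministically by (3).

For every other $\theta$, we have $\mathcal E(\theta)\le E\le2\mathcal E(\theta)$ for one of the $O(\log n)$ values $E=2^lB$ with $0\le l\le\lceil z\log_2\Lambda\rceil$. Fix such an $E$, and let $\Theta_E=\{\theta:\mathcal E(\theta)\le E\}$.

**Splitting differences.** Suppose that $\theta,\theta'\in\Theta_E$ have the same $\eta$-code. Let $L_i=\max\{L_i(\theta),L_i(\theta')\}$, so that $\sum_ib_iL_i^z\le2E$. Write $v(\theta)-v(\theta')=y+y'$, where $y$ keeps the coordinates with $L_i\le\Lambda$ and $y'$ keeps the rest. By Lemma 2, (2) and $n=k\Lambda^2M(\Lambda)$,
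$$\|y\|_2^2\lesssim\eta^2\sum_{i:L_i\le\Lambda}b_i\cdot b_iL_i^z\cdot L_i^{z-2}\min\{L_i^2,k\}\lesssim\frac{\eta^2\Delta E\,M(\Lambda)}{n}=\frac{\eta^2\Delta E}{k\Lambda^2}.\tag{7}$$
Lemma 2 also gives $\|y\|_1\lesssim\eta E$. By (4),
$$\|y'\|_1\lesssim\sum_{i:L_i>\Lambda}b_iL_i^{z-1}\lesssim E/\Lambda.\tag{8}$$
Using (4) in place of Lemma 2, the vector $v(\theta)$ itself has a decomposition that satisfies (7) and (8) with $\eta=1$.

**Chaining.** Let $J=\lceil\log_2\Lambda\rceil$. For each $0\le j\le J$, choose a representative in $\Theta_E$ for every $2^{-j}$-code that occurs in $\Theta_E$. Denote the representative of $\theta$ by $\theta_j$. Then
$$v(\theta)=v(\theta_0)+\sum_{j=1}^J\big(v(\theta_j)-v(\theta_{j-1})\big)+\big(v(\theta)-v(\theta_J)\big).$$
The last term has $\ell_1$-norm $\lesssim E/\Lambda$. We call the other terms the links of levels $0,\dots,J$.

As $\theta$ varies, there are at most $\exp(O(k4^j\log n))$ links of level $j$. Each has a decomposition $y+y'$ that satisfies (7) and (8) with $\eta=2^{-j}$. For $j\ge1$, this follows by comparing both representatives with $\theta$. Fix one such decomposition for each link, independently of $\xi$.

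Hoeffding's inequality states that $\Pr(|\langle\xi,y\rangle|>s\|y\|_2)\le2e^{-s^2/2}$. Take a union bound over all links, levels and values of $E$. With probability at least $1-1/n$, every link of every level $j$ satisfies
$$|\langle\xi,y+y'\rangle|\lesssim\|y\|_2\sqrt{k4^j\log n}+\|y'\|_1\lesssim\frac{\sqrt{\Delta E\log n}+E}{\Lambda}.$$
Sum over the $O(\log n)$ levels. For the value of $E$ chosen for $\theta$, both $\Delta$ and $E$ are $\lesssim\mu(D_\theta^z)$ by (2) and (3). This gives (1). ∎

### B.5 Coreset Analysis

**Lemma 4 (From prices to capacities).** *Let $\mu,\mu'$ be datasets with $W_z^z(\mu,\mu')\lesssim\mathrm{OPT}(\mu)$. Suppose that $|\mu'(f_\theta)-\mu(f_\theta)|\le\tau\mu(D_\theta^z)$ for all $\theta$, where $\tau>0$ is below a sufficiently small constant. Then every query satisfies*
$$|\mathrm{cost}(\mu';C,h)-\mathrm{cost}(\mu;C,h)|\lesssim\tau\log(1/\tau)\,\mathrm{cost}(\mu;C,h).$$

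*Proof.* Let $\mu_j=2^{-j}\mu+(1-2^{-j})\mu'$ and $F_j=\mathrm{cost}(\mu_j;C,h)$. Both $\mu_j$ and $\mu_{j+1}$ dominate $2^{-j-1}\mu$. Therefore, for all $\theta$,
$$|\mu_{j+1}(f_\theta)-\mu_j(f_\theta)|\le\tau2^{-j-1}\mu(D_\theta^z)\le\tau\min\{\mu_j(D_\theta^z),\mu_{j+1}(D_\theta^z)\}.$$
Using prices that are optimal for $\mu_j$, Proposition 1 gives $F_{j+1}\ge(1-\tau)F_j$. Using prices that are optimal for $\mu_{j+1}$, it gives $F_j\ge(1-\tau)F_{j+1}$. For $J=\lceil z\log_2(1/\tau)\rceil$, we thus have $|F_J-F_0|\lesssim\tau\log(1/\tau)F_0$.

Moreover, $W_z^z(\mu_J,\mu')\le2^{-J}W_z^z(\mu,\mu')\lesssim\tau^zF_0$. The triangle inequality for $W_z$ yields
$$\big|\mathrm{cost}(\mu';C,h)^{1/z}-F_J^{1/z}\big|\lesssim\tau F_0^{1/z}.$$
Combining the two estimates proves the lemma. ∎

*Proof of Theorem 1.* Each update preserves nonnegativity and total mass, and adds no new points. Every pair loses a point with probability at least $1/2$, independently. By Hoeffding's inequality, a round removes at least $n/32$ points with probability at least $1-e^{-n/64}$.

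Call a round *good* if this happens and (1) holds. For large $C_0$, a round is bad with conditional probability at most $2/n$. Until the first bad round, the sizes decrease by a factor of $31/32$ or better and remain above $n_0$. Hence, all rounds are good with probability at least $1-64/n_0\ge9/10$. Assume this event, which also bounds the number of rounds.

Let $\Lambda_0=C_0\varepsilon^{-1}\log^3(2k/\varepsilon)$. In a round with $n=N(\Lambda)$ points, $\Lambda\ge\Lambda_0(n/n_0)^{1/(z+2)}$. Also, $n_0\le k\Lambda_0^{z+2}$. Therefore,
$$\sum_{\text{rounds}}\frac{\log^{5/2}n}{\Lambda}\lesssim\frac{\log^{5/2}n_0}{\Lambda_0}\sum_{\text{rounds}}\Big(\frac{n_0}{n}\Big)^{\frac1{2z+4}}\lesssim\frac{\log^{5/2}n_0}{\Lambda_0}\lesssim\varepsilon\,\frac{\log^{5/2}C_0}{C_0}.$$
For large $C_0$, this estimate and (2) allow us to apply Lemma 4 in every round, with $\tau$ a constant multiple of $\log^{3/2}n/\Lambda$. The relative error of the round is $\lesssim\log^{5/2}n/\Lambda$. Increasing $C_0$ makes these errors sum to at most $\varepsilon/2$, so the output is an $\varepsilon$-coreset. Its size is at most
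$$N(\Lambda_0)\le\big(C_0\log^3(2k/\varepsilon)\big)^{z+2}N(1/\varepsilon).\qquad∎$$

## C Proofs for the Lower Bound

### C.1 Coresets Preserve Priced Values

*Proof of Proposition 2.* Fix $\theta=(C,u)$. Let $h$ be given by the last part of Proposition 1, applied to $\mu$. Then
$$\mathrm{cost}(\mu';C,h)\ge\mu'(f_\theta)-\langle h,u\rangle=\mathrm{cost}(\mu;C,h)+\mu'(f_\theta)-\mu(f_\theta).$$
Hence, $\mu'(f_\theta)-\mu(f_\theta)\le\varepsilon\mu(D_\theta^z)$. Exchanging the roles of the measures gives $\mu(f_\theta)-\mu'(f_\theta)\le\frac{\varepsilon}{1-\varepsilon}\mu'(D_\theta^z)$. ∎

### C.2 The Dataset

Fix a real $L\ge1$ and an even integer $\ell\ge2$, and set
$$q=\lfloor k/2\rfloor,\qquad m=\lfloor\min\{q,L^2\}\rfloor,\qquad K=q\lceil L^z\rceil,\qquad t=2^{\ell/2}.$$
Let $T\subseteq\{\pm1\}^\ell$ be the set of size $t$ from Lemma 8. The dataset $\mu$ is uniform on the $n=mKt$ points
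$$p(j,b,x)=\big(Le_j,\ e_b,\ x/\sqrt\ell,\ 0\big)\in\mathbb R^m\times\mathbb R^K\times\mathbb R^\ell\times\mathbb R,$$
where $j\in[m]$ is the cluster, $b\in[K]$ is the block index and $x\in T$. Every point has squared norm $L^2+2$.

### C.3 The Queries

Let $Q=2L^2+2$ and $\sigma=\kappa L/\ell$, where $\kappa=\kappa(z)\le1/3$ is a small constant. We define $\theta$ from three choices:

- a set $S\subseteq[K]$ of size $q$;
- a set $I\subseteq[\ell]$;
- thresholds $s_{j,b}\in\{-1,0,\dots,\ell+1\}$ for $j\in[m]$ and $b\in S$.

**Home centers.** For each $j\in[m]$, place a center at $(Le_j,0,0,0)$ with price $-2^{z/2}$. At every data point, the best home center is its own, and its priced cost is zero.

**Probes.** For each $b\in S$, place a center with price $-Q^{z/2}$ at
$$c_b=\Big(\beta,\ \frac{3\sigma\ell}2e_b,\ \frac{\sigma\sqrt\ell}4\mathbf 1_I,\ \gamma\Big),\qquad\beta_j=\frac\sigma{2L}\Big(\frac{|I|}2-s_{j,b}-3\ell\Big).$$
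We have $|\beta_j|\le9\sigma\ell/(4L)$ and $m\le L^2$. The first three components thus have total squared norm at most $8\sigma^2\ell^2\le L^2$, and we choose $\gamma$ so that $\|c_b\|=L$. There are $m+q\le k$ centers in total. We repeat a home center to reach exactly $k$.

Let $y_I(x)=|\{i\in I:x_i=1\}|$, so that $\sum_{i\in I}x_i=2y_I(x)-|I|$. Expanding the square gives
$$\|p(j,b',x)-c_b\|^2=Q-\sigma\big(y_I(x)-s_{j,b}-3\ell\cdot\mathbf 1\{b'\ne b\}\big).$$
For $b'\ne b$, this exceeds $Q$, so the probe is not a winner. For integers $v\le\ell+1$, define
$$\varphi(v)=\max\big\{0,\ Q^{z/2}-(Q-\sigma v)^{z/2}\big\}.$$
At $p=p(j,b,x)$, we obtain
$$f_\theta(p)=\begin{cases}-\varphi(y_I(x)-s_{j,b}),&b\in S,\\0,&b\notin S,\end{cases}\qquad D_\theta(p)^z\le2^{z/2}+(2L)^z\mathbf 1\{b\in S\}.\tag{9}$$

The next lemma turns a correlation with a parity into a correlation with a shift of $\varphi$.

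**Lemma 5.** *If $\kappa$ is small enough, then for every $\zeta:\{0,\dots,\ell\}\to\mathbb R$ there is $s\in\{-1,\dots,\ell+1\}$ such that*
$$\Big|\sum_y\zeta(y)\varphi(y-s)\Big|\gtrsim\frac{L^{z-1}}{\ell^2}\Big|\sum_y(-1)^y\zeta(y)\Big|.$$

*Proof.* Let $F(v)=Q^{z/2}-(Q-\sigma v)^{z/2}$. On $[0,\ell+1]$, we have $\sigma v\le Q/2$. Hence, $F'\gtrsim\sigma Q^{z/2-1}$ and $|F''|\lesssim\sigma^2Q^{z/2-2}$ on this interval, with constants independent of $\kappa$. Since $\ell\sigma/Q\le\kappa$, we can fix $\kappa$ so that $\ell\max|F''|\le\varphi(1)/2$. For this choice, $\varphi(1)\gtrsim L^{z-1}/\ell$.

Consider the second difference $\chi(v)=\varphi(v+1)-2\varphi(v)+\varphi(v-1)$. It vanishes for $v<0$ and equals $\varphi(1)$ at $v=0$. For $1\le v\le\ell$, its absolute value is at most $\varphi(1)/(2\ell)$. If $y^*$ maximizes $|\zeta|$, then
$$\Big|\sum_y\zeta(y)\chi(y-y^*)\Big|\ge\frac{\varphi(1)}2|\zeta(y^*)|\ge\frac{\varphi(1)}{2(\ell+1)}\Big|\sum_y(-1)^y\zeta(y)\Big|.$$
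By the definition of $\chi$, for one of $s\in\{y^*-1,y^*,y^*+1\}$, the quantity $|\sum_y\zeta(y)\varphi(y-s)|$ is at least a quarter of the left-hand side. ∎

### C.4 Size Analysis

*Proof of Theorem 2.* Suppose that $\mu'$ is an $\varepsilon$-coreset of size at most $n/2$. Define its error on each block, and the Fourier coefficients of this error, by
$$\nu_{j,b}(x)=\mu'(p(j,b,x))-\frac1n,\qquad\hat\nu_{j,b}(I)=\sum_{x\in T}\nu_{j,b}(x)\prod_{i\in I}x_i.$$
If $\mu'$ omits $t_{j,b}\le t$ points of block $(j,b)$, then $\|\nu_{j,b}\|_2\ge\sqrt{t_{j,b}}/n\ge t_{j,b}/(n\sqrt t)$. At least $n/2$ points are omitted in total, so
$$\sum_{j,b}\|\nu_{j,b}\|_2\ge\frac1{2\sqrt t}.\tag{10}$$

**Choosing the thresholds.** Fix $S$ and $I$. For each $j\in[m]$ and $b\in S$, choose $s_{j,b}$ by applying Lemma 5 to $\zeta(y)=\sum_{x:y_I(x)=y}\nu_{j,b}(x)$. For this function, $|\sum_y(-1)^y\zeta(y)|=|\hat\nu_{j,b}(I)|$.

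By (9), the difference $\mu'(f_\theta)-\mu(f_\theta)$ is a sum of block contributions, each of which depends only on its own threshold. Keep the sign whose contributions have the larger total magnitude. For all other blocks, reset $s_{j,b}=\ell$, which makes their contributions zero. The resulting $\theta$ satisfies
$$|\mu'(f_\theta)-\mu(f_\theta)|\gtrsim\frac{L^{z-1}}{\ell^2}\sum_{b\in S}\sum_{j\in[m]}|\hat\nu_{j,b}(I)|.$$

**Averaging.** Now draw $S$ and $I$ uniformly and independently. Each $b$ belongs to $S$ with probability $1/\lceil L^z\rceil$. By Lemma 8 and (10),
$$\mathbb E\,|\mu'(f_\theta)-\mu(f_\theta)|\gtrsim\frac1{L\ell^2\sqrt t}.$$
On the other hand, (9) gives $\mathbb E[\mu(D_\theta^z)+\mu'(D_\theta^z)]\lesssim1$. Proposition 2 therefore implies that $\varepsilon L\ell^2\sqrt t\ge c_0$, for a constant $c_0=c_0(z)\in(0,1]$.

Consequently, whenever $\varepsilon L\ell^2\sqrt t<c_0$, every $\varepsilon$-coreset has size greater than
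$$n/2\gtrsim k\,L^z\min\{L^2,k\}\,t.\tag{11}$$

**Choosing the parameters.** Let $\varepsilon_0=c_0/6$. Let $L^*$ attain the maximum in $M(1/\varepsilon)$, and set $L=\min\{L^*,\varepsilon_0/\varepsilon\}\ge1$. Since $\varepsilon_0L^*\le L\le L^*$,
$$L^{z-2}\min\{L^2,k\}\gtrsim M(1/\varepsilon).$$
Let $\ell$ be the largest even integer with $\varepsilon L\ell^22^{\ell/4}<c_0$. The value $\ell=2$ satisfies this inequality, because $4\sqrt2<6$. By maximality, $t\gtrsim(\varepsilon L)^{-2}\ell^{-4}$. Substituting into (11), the coreset size is
$$\gtrsim\frac{k\varepsilon^{-2}L^{z-2}\min\{L^2,k\}}{\ell^4}\gtrsim\frac{N(1/\varepsilon)}{\ell^4}.$$
We always have $\ell\lesssim\log(1/\varepsilon)$. If $z\ge2$ or $k\ge\varepsilon^{-2}$, we may take $L^*=1/\varepsilon$. Then $\varepsilon L=\varepsilon_0$, and so $\ell\lesssim1$. ∎

## D Existing Results

The following facts are standard. We include their short proofs.

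**Lemma 6 (Perceptron approximation).** *Given at most $n$ unit vectors $v_i$ and $\eta\in(0,1]$, there is a set $Y$ of at most $(2n+1)^{1/\eta^2}$ vectors such that every unit vector $y$ has some $\bar y\in Y$ with $|\langle v_i,y-\bar y\rangle|\le\eta$ for all $i$.*

*Proof.* Start from $\bar y=0$. While some $i$ violates the bound, add $\pm\eta v_i$ to $\bar y$, with the sign of $\langle v_i,y-\bar y\rangle$. Each step decreases $\|y-\bar y\|^2$ by more than $\eta^2$. There are thus at most $1/\eta^2$ steps, each with at most $2n$ possibilities. ∎

**Lemma 7 (Hyperplane arrangements).** *Any $H$ affine functions on $\mathbb R^m$ realize at most $(2H+1)^m$ sign patterns in $\{-,0,+\}^H$.*

*Proof.* Let $P(H,m)$ be the largest possible number. A new hyperplane splits each face that it crosses into three, so $P(H,m)\le P(H-1,m)+2P(H-1,m-1)$. Induction from $P(0,m)=P(H,0)=1$ gives the bound. ∎

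**Lemma 8 (Sidon sets and the fourth moment method; see Berger, 1997).** *For every even $\ell\ge2$, there is $T\subseteq\{\pm1\}^\ell$ of size $2^{\ell/2}$ such that for all $\nu:T\to\mathbb R$ and a uniformly random $I\subseteq[\ell]$,*
$$\mathbb E\Big|\sum_{x\in T}\nu(x)\prod_{i\in I}x_i\Big|\ge\frac{\|\nu\|_2}{\sqrt3}.$$

*Proof.* Identify $\{\pm1\}^\ell$ with the additive group $\mathbb F^2$, where $\mathbb F$ is the field of size $2^{\ell/2}$. Let $T=\{(a,a^3):a\in\mathbb F\}$. No four distinct elements of $T$ sum to zero, because in characteristic two,
$$a^3+b^3+c^3+(a+b+c)^3=(a+b)(b+c)(a+c).$$
Denote the random sum by $Z$. Orthogonality of characters gives $\mathbb EZ^2=\|\nu\|_2^2$. In $\mathbb EZ^4$, only quadruples that consist of two equal pairs survive, so $\mathbb EZ^4\le3\|\nu\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$, which proves the claim. ∎
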